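\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\be}{\bar\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Resilience of Every Traveler:\\ Polylogarithmic Recovery of Traffic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recovery of a navigation system from an informational attack is usually measured by the Beckmann potential, an aggregate that can hide the disruption of entire origin-destination pairs. We ask how soon \emph{every} traveler can be returned to a route within a factor $1+\epsilon$ of her fastest one. Entropic mirror descent can need time exponential in the size of the network, even with affine latencies and exact feedback. We give an uncoupled learning rule that succeeds from any corrupted flow, on any multicommodity network with latencies of bounded elasticity, in $\tilde{\cO}(\epsilon^{-2})$ rounds of noisy feedback. The number of routes, the magnitudes and slopes of the latencies, and the failure probability enter only through logarithms. The rule also tolerates a persistent falsification of all reports by a relative amount $\tilde\Omega(\epsilon)$. The recovery time and the tolerated falsification are optimal among uncoupled rules up to logarithmic factors.
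\end{abstract}

\section{Introduction}\label{intro}

An \emph{Intelligent Navigation System} (INS) routes its users according to reported traffic conditions, so an attacker who falsifies the reports can create real congestion. Pan, Li, and Zhu \cite{plz} asked how many rounds of learning it takes to undo such an attack. They proved that under \emph{mirror descent} (MD) the Beckmann potential of the averaged flow returns to its minimum at a rate close to $T^{-1/2}$. They proposed scalable and distributed resilience mechanisms as the next goal.

Potential bounds leave two obstacles to that goal. First, the potential is a sum over the network. It says something about a given origin-destination (OD) pair only when the gap is below that pair's share of the traffic, so the guaranteed waiting time is polynomial in the inverse of that share. Second, the bounds grow polynomially with the largest latency or slope. For standard road models these scale as the fourth power of the ratio of demand to capacity. The difficulty is real: we exhibit networks with $\cO(k)$ edges on which, after the uniform attack of \cite{plz}, entropic MD leaves some OD pair out of equilibrium in each of the first $(8/7)^{k-1}$ rounds.

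We remove both obstacles. Let $R$ bound the number of edges and routes and the normalized magnitudes and slopes of the latencies. For fixed elasticity and relative noise level, our rule runs for
\[
\epsilon^{-2}\,\mathrm{polylog}\big(R/(\epsilon\delta)\big)
\]
rounds. With probability $1-\delta$, every route that then carries traffic is within a factor $1+\epsilon$ of the fastest route of its OD pair. No fraction of travelers is excepted, and the bound does not depend on the size of the attack. Each OD pair uses only a common clock and noisy, possibly biased, reports on its own routes. Up to logarithms, restoring the whole network therefore takes no longer than comparing two fixed roads to accuracy $\epsilon$.

The rule charges a virtual toll for changing route and raises it slowly. We measure progress by the amount of potential that can still be released at the current toll. The error caused by noise turns out to be proportional to the traffic that actually moves, and that traffic is in turn bounded by our progress measure. The measure therefore decays geometrically, although the noise never decreases.

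{\bf Outline of this paper.} Section \ref{rw} reviews earlier results. Section \ref{pf} sets up the model, the learning rule, and individual resilience. Section \ref{ra} contains the recovery theorem and its extension to undetected, repeated attacks. Section \ref{cs} derives two lower bounds from one family of networks. All proofs are in the Appendix.

\section{Related Work}\label{rw}

No-regret learning approaches Wardrop equilibrium in an aggregate sense \cite{bel,kdb}. Vu et al.\ \cite{vam} obtain potential gaps $\cO(T^{-1/2})$ with noise and $\cO(T^{-2})$ without, and \cite{plz,plz2} treat attacks. These bounds are additive and polynomial in the size or slope of the latencies. The closest work is that of Fischer, R\"acke, and V\"ocking \cite{frv}, who identified elasticity as the relevant parameter. With exact feedback, their dynamics nearly satisfy all but a given fraction of the agents, in time polynomial in the inverse of that fraction. For imitation in symmetric atomic games, Ackermann et al.\ \cite{abfh} prove a similar bound and show that satisfying the last agent takes polynomially many rounds. We know of no earlier dynamics for general multicommodity networks that satisfy all travelers in time polylogarithmic in $R$, even with exact feedback.

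Several ingredients have precedents. Inertia and multiplicative speed limits appear in the distributed flow algorithms of Awerbuch and Khandekar \cite{ak}. Concentrating the prior of exponential weights on a default action appears in \cite{ekmw}. Our progress measure is a scale-free relative of Ekeland's variational principle \cite{eke}. Restarting with growing regularization is how Allen-Zhu \cite{az} and Foster et al.\ \cite{fos} make Euclidean gradients small. Our first lower bound exploits the long memory of exponential weights, as do \cite{cai} in zero-sum games and \cite{apps} in potential games; here the potential is convex. The second uses the information-decay method of \cite{es,pw}.

\section{Problem Formulation}\label{pf}

\subsection{Preliminary: Mean Wardrop Equilibrium}

Consider a directed graph with edge set $\mathcal E$. Each OD pair $w$ has a demand $m_w>0$ and a set $\cP_w$ of routes, consisting of all its paths or any nonempty subset of them. Let $\cP$ be the disjoint union of these sets. The feasible flows form the set
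\[
\Delta=\Big\{\mu\in\mathbb R_{\ge0}^{\cP}:\ \textstyle\sum_{p\in\cP_w}\mu_p=m_w\ \ \forall w\Big\}.
\]
Any $\mu\ge0$ induces loads $q_e=\sum_{p\ni e}\mu_p$. We write $l_e(q_e)$ for the latency of $e$ averaged over the random state of the network, and $\ell_p(\mu)=\sum_{e\in p}l_e(q_e)$. Free-flow latencies are positive. We choose units so that $\sum_wm_w=1$ and $l_e(0)\ge1$.

\begin{assumption}\label{a1}
There are $R\ge2$ and an integer $d\ge1$ such that $|\mathcal E|,|\cP|\le R$, and on $[0,1]$ each $l_e$ is nondecreasing, at most $R$, $R$-Lipschitz, and of elasticity at most $d$:
\[
l_e(\lambda q)\le\lambda^dl_e(q)\qquad(\lambda\ge1).
\]
\end{assumption}

\begin{remark}
Polynomials of degree $d$ with nonnegative coefficients have elasticity at most $d$. The usual Bureau of Public Roads functions have $d=4$, whatever the capacities.
\end{remark}

We set $l_e(q)=l_e(1)$ for $q>1$, which preserves these properties. The mean Beckmann potential
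\[
\Phi(\mu)=\sum_e\int_0^{q_e}l_e(z)\,dz
\]
is then convex and nondecreasing on $\mathbb R^{\cP}_{\ge0}$, with gradient $\ell$. Moreover $1\le\ell_p\le R^2$ everywhere, and $0\le\Phi\le R^2$ on $\Delta$. Its minimizers over $\Delta$ are the mean Wardrop equilibria, and $\Phi^*$ is its minimum. Inequalities, minima, and positive parts of vectors are taken coordinatewise.

In round $t$ a flow $\mu^t\in\Delta$ is played, and pair $w$ receives a report $\hat\ell^t_p$ for each $p\in\cP_w$. Let $\E_t$ denote expectation given everything that precedes these reports.

\begin{assumption}\label{a2}
There are $\kappa\ge1$ and $\zeta\ge0$ such that, for all $p$ and $t$,
\[
0\le\hat\ell^t_p\le\kappa\ell_p(\mu^t),\qquad
|\E_t\hat\ell^t_p-\ell_p(\mu^t)|\le\zeta\ell_p(\mu^t).
\]
\end{assumption}

Honest reports have $\zeta=0$. A positive $\zeta$ allows an adaptive attacker to bias every report in every round. The reports may be arbitrarily correlated across routes.

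\subsection{Mirror Descent with Rising Tolls}

A \emph{transfer} is a nonnegative array $x=(x_{pp'})$ indexed by ordered pairs of routes of the same OD pair. It removes $r_p(x)=\sum_{p'}x_{pp'}$ from route $p$ and adds $a_{p'}(x)=\sum_px_{pp'}$ to route $p'$. If $\mu\in\Delta$ and $r(x)\le\mu$, then $\mu-r(x)+a(x)\in\Delta$.

Fix $\epsilon,\delta\in(0,\frac12]$. With a large absolute constant $C_0$ and a small absolute constant $c\le10^{-3}$, put
\begin{equation}\label{par}
\begin{aligned}
H&=\ln\frac{Rd\kappa}{\epsilon\delta},& J&=\lceil C_0H\rceil,\\
\be&=\min\Big\{\frac{\epsilon}{10},\frac1{200dJ}\Big\},&\gamma&=\frac{\be}{10J},\\
\gamma_0&=c\gamma,\quad \beta=2^{-J},& s&=\frac1{8d},\\
\eta&=\frac{\gamma_0}{\kappa^3d},&\tau&=\Big\lceil\frac{2J}{\eta\gamma_0}\Big\rceil.
\end{aligned}
\end{equation}
The routine $\texttt{Estimate}(\mu)$ plays $\mu$ for $\tau$ rounds and returns the average $b$ of the reports.

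Algorithm \ref{alg} performs entropic MD on the transfer away from an \emph{anchor} $\mu$. At toll level $\theta$, the loss and the update are
\begin{equation}\label{upd}
\begin{aligned}
g^t_{pp'}&=\hat\ell^t_{p'}+\theta b_p-\min\{\hat\ell^t_p,3\kappa b_p\},\\
\tilde x_{pp'}&=x^t_{pp'}\exp(-\eta g^t_{pp'}/b_p),\\
x^{t+1}_{pp'}&=\tilde x_{pp'}\min\{1,s\mu_p/r_p(\tilde x)\}.
\end{aligned}
\end{equation}
Rows $p$ with $\mu_p=0$ or $b_p=0$ are left unchanged.

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}
\Input{any flow $\mu\in\Delta$.}
\For{stage $j=1,\dots,J$}{
 $\theta\leftarrow(10j-1)\gamma$\;
 \For{block $n=0,\dots,24d-1$}{
  $b\leftarrow\texttt{Estimate}(\mu)$\;
  $x^1_{pp'}\leftarrow\beta s\mu_p/|\cP_w|$ for all $w$ and $p,p'\in\cP_w$\;
  \For{$t=1,\dots,\tau$}{
   play $\mu^t=\mu-r(x^t)+a(x^t)$\;
   compute $x^{t+1}$ by \eqref{upd}\;}
  $\mu\leftarrow\frac1\tau\sum_{t=1}^\tau\mu^t$\;}}
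$b\leftarrow\texttt{Estimate}(\mu)$\;
\For{each OD pair $w$}{
 choose $p_w\in\arg\min_{p\in\cP_w}b_p$\;
 move to $p_w$ all flow on routes $p\in\cP_w$ with $b_p>(1+4\be)b_{p_w}$\;}
play the resulting flow from now on\;
\caption{\texttt{Rising-Toll Mirror Descent}}
\label{alg}
\end{algorithm}

The toll $\theta b_p$ is internal to the update, and nobody pays it. The algorithm is invariant under changes of units and needs only upper bounds on $R$, $d$, and $\kappa$. It is \emph{uncoupled}: the flow of each OD pair depends only on its initial flow, the clock, and its own reports.

\subsection{Resilience to Informational Attacks}

As in \cite{plz}, an attack replaces the flow held by the INS with some $\mu^\dagger\in\Delta$, and rounds are counted from that moment. We put no restriction on $\mu^\dagger$. It may vanish on every equilibrium route, in which case the relative entropy that measures the attack in \cite{plz} is infinite. Our target set is
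\[
\begin{aligned}
\cT_\epsilon=\{\mu\in\Delta:\ &\ell_p(\mu)\le(1+\epsilon)\ell_{p'}(\mu)\text{ for all }w\\
&\text{and all }p,p'\in\cP_w\text{ with }\mu_p>0\}.
\end{aligned}
\]

\begin{definition}[Individual Resilience]
A learning rule is \emph{$(\epsilon,T,\delta)$-individually resilient} if, for every $\mu^\dagger\in\Delta$, with probability at least $1-\delta$ all flows played after round $T$ lie in $\cT_\epsilon$.
\end{definition}

This implies a potential bound of the kind studied in \cite{plz}. For $\mu\in\cT_\epsilon$, convexity and elasticity give
\[
\Phi(\mu)-\Phi^*\le\epsilon\ip{\ell(\mu)}{\mu}\le\epsilon(d+1)\Phi(\mu).
\]

\section{Resilience Analysis}\label{ra}

\subsection{Resilience with General Attacks}

Throughout this section, Assumptions \ref{a1} and \ref{a2} hold with $\zeta\le\gamma_0/\kappa$. The letter $C$ denotes absolute constants that do not depend on $c$ or $C_0$.

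For $\vartheta\in[0,1]$, define the \emph{excess} of $\mu\in\Delta$ by
\[
\Gamma_\vartheta(\mu)=\Phi(\mu)-\min_{x:\,r(x)\le\mu}\Phi\big(\mu-(1-\vartheta)r(x)+a(x)\big).
\]
This is the potential that rerouting can release if each traveler who moves leaves a fraction $\vartheta$ of her load behind. The excess lies in $[0,R^2]$, is nonincreasing in $\vartheta$, and equals $\Phi(\mu)-\Phi^*$ at $\vartheta=0$. Our first lemma shows that one block releases a fixed share of it and also covers the tolls.

\begin{lemma}\label{block}
Consider a block with anchor $\mu$ and toll level $\theta$. Let $\mu^+$ be the next anchor and $\bar r=\frac1\tau\sum_{t=1}^\tau r(x^t)$. Conditionally on the history before the block,
\begin{multline*}
\E\big[\Phi(\mu^+)-\Phi(\mu)+(\theta-\gamma)\ip{\ell(\mu)}{\bar r}\big]\\
\le-s\Gamma_{\theta+\gamma}(\mu)+C\beta sR^2.
\end{multline*}
\end{lemma}

The usual additive error of order $\tau^{-1/2}$ is absent. Noise and bias shift the toll by $\pm\gamma$ and leave only an exponentially small remainder. The next lemma converts released potential into a change of the excess.

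\begin{lemma}\label{stab}
Let $\mu,\mu^+\in\Delta$ satisfy $\mu^+\ge\mu-r$ for some $0\le r\le s\mu$. For $0\le\vartheta\le\be$,
\begin{multline*}
\Gamma_\vartheta(\mu^+)\le\Big(1+\frac s{10}\Big)\Gamma_\vartheta(\mu)+\Phi(\mu^+)-\Phi(\mu)\\
+(\vartheta+\gamma)\ip{\ell(\mu)}{r}.
\end{multline*}
\end{lemma}

We apply Lemma \ref{stab} at two levels. The excess at a level below the toll bounds the total movement during a stage. That movement bounds the excess that remains at a level above the toll.

\begin{lemma}\label{stage}
Let $\mu^{(j)}$ be the anchor after $j$ stages. For $1\le j\le J$,
\[
\E\Gamma_{10j\gamma}(\mu^{(j)})\le\tfrac23\,\E\Gamma_{10(j-1)\gamma}(\mu^{(j-1)})+C\beta R^2.
\]
\end{lemma}

After $J$ stages, so little traffic remains on slow routes that it can be moved at once without upsetting anyone else. This gives our main result.

\begin{theorem}[Recovery of Every Traveler]\label{main}
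There are absolute constants $c,C_0$ for which the following holds. Under Assumptions \ref{a1} and \ref{a2}, with
\[
\zeta\le\frac{\gamma_0}{\kappa}=\Theta\Big(\frac{\min\{\epsilon,1/(dH)\}}{\kappa H}\Big),
\]
Algorithm \ref{alg} is $(\epsilon,T,\delta)$-individually resilient for
\[
T=(48dJ+1)\tau=\cO\Big(\kappa^3d^2H^4\big(\epsilon^{-2}+d^2H^2\big)\Big),
\]
where $H=\ln(Rd\kappa/(\epsilon\delta))$.
\end{theorem}

No lower bound on the demands is needed, and each OD pair is served to an accuracy relative to its own travel time. For fixed $d$ and $\kappa$, the tolerated bias is optimal up to powers of $H$. Indeed, with $\zeta=2\epsilon$ an attacker can make two routes of constant latencies $1$ and $1+2\epsilon$ look identical.

\subsection{Resilience with Undetected and Repeated Attacks}

The INS need not be told when an attack occurs. After Algorithm \ref{alg} ends, let it call $\texttt{Estimate}$ repeatedly on the flow it holds. An OD pair $w$ raises an alarm if one of its used routes has $b_p>(1+2\epsilon)\min_{p'\in\cP_w}b_{p'}$. An alarm restarts Algorithm \ref{alg} from the current flow for all pairs. This one bit is the only communication added.

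An attack may now occur at any time. It may overwrite every stored variable, including the common counters, with any value in its admissible range. It may also replace the latencies with others satisfying Assumption \ref{a1}. We count initialization as an attack.

\begin{prop}\label{repeat}
Over $N$ rounds, with probability at least $1-N\delta$, the number of rounds with $\mu^t\notin\cT_{3\epsilon}$ is at most $3T$ times the number of attacks.
\end{prop}

Replacing $\delta$ by $\delta/N$ adds only $\ln N$ to $H$.

\section{Case Study}\label{cs}

We study a cascade in which each group of travelers determines the best route of a smaller group. Fix $k\ge2$, $\chi\in(0,1]$, and a sign $\sigma\in\{\pm1\}$.

Each level $j=0,\dots,k$ has two roads, labeled $+$ and $-$. Road $\pm$ consists of edges $e^\pm_{j,1},\dots,e^\pm_{j,4}$ in series. Each level $j\ge1$ has four OD pairs $(j,i)$, each with demand $m_j$ proportional to $40^{-j}$. Pair $(j,i)$ is offered two routes. Route $\pm$ traverses the whole road $\mp$ of level $j-1$ and then the edge $e^\pm_{j,i}$. Three private ramps join these two pieces to the origin, to each other, and to the destination.

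Ramps have latency $1$, except that the first ramp of each $+$ route has latency $1+2\chi$. A road edge has latency $1+\chi f_e$. On level $j\ge1$ we take $f_e=q_e/m_j$. On level $0$ we take $f_e=1$ on road $\sigma$ and $f_e=0$ on the other road. The network has $\cO(k)$ edges and routes, and satisfies Assumption \ref{a1} with $d=1$ and $R=41^k$.

Our lower bounds hold even for a weaker target. Call a flow \emph{$\epsilon$-acceptable} if, in every OD pair, at least $99\%$ of the demand uses routes within a factor $1+\epsilon$ of the fastest. All flows in $\cT_\epsilon$ are $\epsilon$-acceptable.

\begin{prop}[Slow Recovery of MD]\label{slow}
Take $\chi=1$, $\sigma=+1$, and exact reports. Start from the \texttt{Unif} attack of \cite{plz}, which splits every demand equally. Run entropic MD, $\mu^{t+1}_p\propto\mu^t_p\exp(-\eta_t\ell_p(\mu^t))$, with any positive nonincreasing step sizes. Then no convex combination of the iterates $\mu^t$, $t\le(8/7)^{k-1}$, is $\frac1{40}$-acceptable.
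\end{prop}

This covers the last iterate, the best iterate, and all Ces\`aro averages. The attack has relative entropy only $\ln2$, and all route latencies are below $16$. On the same instance, Algorithm \ref{alg} reaches $\cT_{1/40}$ in $\cO(k^6)$ rounds.

The cascade also limits every uncoupled rule. We allow such a rule to use shared randomness and to know the entire instance except $\sigma$, which the attack has erased from its memory.

\begin{prop}[Limit of Uncoupled Learning]\label{lower}
Let $\epsilon\le1/160$ and $\chi=40\epsilon$. There are reports satisfying Assumption \ref{a2} with $\kappa=3/2$ and $\zeta=0$ such that the following holds. If an uncoupled rule, started from the \texttt{Unif} attack, plays an $\epsilon$-acceptable flow in round $T+1$ with probability at least $3/4$ for both values of $\sigma$, then
\[
T=\Omega(k/\epsilon^2)=\Omega(\epsilon^{-2}\log R).
\]
\end{prop}

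Thus, for fixed $d$ and $\kappa\ge3/2$, only the power of the logarithm in Theorem \ref{main} can be improved.

\section{Conclusions and Future Work}

A traffic network can return every traveler to a nearly fastest route in polylogarithmic time, from any corrupted flow and with only local, noisy, and slightly falsified reports. Entropic MD can be exponentially slower at this task. Our constants are large, and we have counted rounds rather than arithmetic operations. It remains open to determine the exact power of $\log R$, and to decide whether the common clock and the alarm can be dispensed with under noise.

\begin{thebibliography}{99}
\bibitem{plz} Y. Pan, T. Li, and Q. Zhu, ``On the resilience of traffic networks under non-equilibrium learning,'' arXiv:2210.03214, 2022.
\bibitem{bel} A. Blum, E. Even-Dar, and K. Ligett, ``Routing without regret: On convergence to Nash equilibria of regret-minimizing algorithms in routing games,'' in \emph{PODC}, 2006.
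\bibitem{kdb} W. Krichene, B. Drigh\`es, and A. Bayen, ``On the convergence of no-regret learning in selfish routing,'' in \emph{ICML}, 2014.
\bibitem{vam} D. Q. Vu, K. Antonakopoulos, and P. Mertikopoulos, ``Fast routing under uncertainty: Adaptive learning in congestion games with exponential weights,'' in \emph{NeurIPS}, 2021.
\bibitem{plz2} Y. Pan, T. Li, and Q. Zhu, ``Is stochastic mirror descent vulnerable to adversarial delay attacks? A traffic assignment resilience study,'' arXiv:2304.01161, 2023.
\bibitem{frv} S. Fischer, H. R\"acke, and B. V\"ocking, ``Fast convergence to Wardrop equilibria by adaptive sampling methods,'' \emph{SIAM J. Comput.}, vol.~39, 2010.
\bibitem{abfh} H. Ackermann, P. Berenbrink, S. Fischer, and M. Hoefer, ``Concurrent imitation dynamics in congestion games,'' arXiv:0808.2081, 2008.
\bibitem{ak} B. Awerbuch and R. Khandekar, ``Greedy distributed optimization of multi-commodity flows,'' \emph{Distributed Computing}, vol.~21, 2009.
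\bibitem{ekmw} E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, ``Regret to the best vs.\ regret to the average,'' \emph{Machine Learning}, vol.~72, 2008.
\bibitem{eke} I. Ekeland, ``On the variational principle,'' \emph{J. Math. Anal. Appl.}, vol.~47, 1974.
\bibitem{az} Z. Allen-Zhu, ``How to make the gradients small stochastically: Even faster convex and nonconvex SGD,'' in \emph{NeurIPS}, 2018.
\bibitem{fos} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, ``The complexity of making the gradient small in stochastic convex optimization,'' in \emph{COLT}, 2019.
\bibitem{cai} Y. Cai et al., ``Fast last-iterate convergence of learning in games requires forgetful algorithms,'' in \emph{NeurIPS}, 2024.
\bibitem{apps} I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, ``(Doubly) exponential lower bounds for follow the regularized leader in potential games,'' arXiv:2601.23248, 2026.
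\bibitem{es} W. Evans and L. Schulman, ``Signal propagation and noisy circuits,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017.
\end{thebibliography}

\appendix

\subsection{Two Technical Lemmas}

Let $D(\mu,\nu)=\Phi(\mu)-\Phi(\nu)-\ip{\ell(\nu)}{\mu-\nu}$.

\begin{lemma}\label{breg}
For $\mu,\nu\ge0$ and $\alpha\in(0,1]$,
\[
\sum_p\mu_p\big(|\ell_p(\nu)-\ell_p(\mu)|-\alpha\ell_p(\mu)\big)_+\le\frac{2d}{\alpha}D(\mu,\nu).
\]
\end{lemma}

\begin{proof}
Fix an edge with loads $q$ under $\mu$ and $q'$ under $\nu$. Let $\phi(z)=\int_0^zl_e$ and $y=l_e(q')$. By convexity, the contribution $D_e\ge0$ of this edge to $D(\mu,\nu)$ satisfies
\[
D_e\ge\phi(q)-\phi(z)+y(z-q)\qquad\text{for all }z\ge0.
\]
Take $z=(1\pm\lambda)q$ with $\lambda=\alpha/(2d)$. Since $(1+\lambda)^d\le1+\alpha$ and $(1-\lambda)^d\ge1-\alpha$, elasticity gives
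\[
D_e\ge\lambda q\big(|y-l_e(q)|-\alpha l_e(q)\big)_+.
\]
Sum over the edges, write $q=\sum_{p\ni e}\mu_p$, and use subadditivity of $|\cdot|$ and $(\cdot)_+$ along each route.
\end{proof}

Call the output $b$ of $\texttt{Estimate}(\mu)$ \emph{accurate} if $|b_p-\ell_p(\mu)|\le2\gamma_0\ell_p(\mu)$ for all $p$.

\begin{lemma}\label{est}
(i) Given the past, an estimate is accurate with probability at least $1-\beta s$. (ii) For $K>0$ determined before round $t$,
\[
\E_t\min\{\hat\ell^t_p,\kappa K\}\ge(1-\zeta)\min\{\ell_p(\mu^t),K\}.
\]
\end{lemma}

\begin{proof}
(i) The relative bias is at most $\gamma_0$. By the Azuma--Hoeffding inequality and a union bound, the failure probability is at most $2R\exp(-2\tau\gamma_0^2/\kappa^2)\le2Re^{-4J}$. This is at most $\beta s$, because $J\ge2$ and $e^J\ge Rd$.

(ii) Since $0\le\hat\ell^t_p\le\kappa\ell_p(\mu^t)$, we have $\min\{\hat\ell^t_p,\kappa K\}\ge\hat\ell^t_p\min\{1,K/\ell_p(\mu^t)\}$. Take expectations.
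\end{proof}

\subsection{Resilience Analysis}

Put $\alpha=1/(10J)$. By \eqref{par},
\begin{equation}\label{alpha}
\be\alpha=\gamma,\qquad 2d\be/\alpha\le1/10.
\end{equation}

\begin{proof}[Proof of Lemma \ref{block}]
Let $\iota=\beta sR^2$. The quantity inside the expectation, plus $s\Gamma_{\theta+\gamma}(\mu)$, never exceeds $3R^2$. By Lemma \ref{est}(i), inaccurate estimates therefore contribute at most $3\iota$. We condition on the history through the estimation and assume that $b$ is accurate.

Write $\ell^0=\ell(\mu)$, $\ell^t=\ell(\mu^t)$, and $\rho=3\kappa\eta$. Then $64\rho\le1/(\kappa d)$ and $\rho\tau\ge1$. The exponent in \eqref{upd} equals $v^t_p-y^t_{pp'}$, where
\[
y^t_{pp'}=\eta\hat\ell^t_{p'}/b_p\ge0,\qquad|v^t_p|\le\rho.
\]
Let $\tilde y^t_{pp'}=\min\{y^t_{pp'},1/d\}$. Summing over pairs $(p,p')$, define
\begin{gather*}
W_t=\sum x^t_{pp'}b_p,\qquad A_t=\sum x^t_{pp'}\ell^t_{p'},\\
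Q_t=\sum x^t_{pp'}\ell^t_{p'}\tilde y^t_{pp'}.
\end{gather*}
For any process $Z_t$, let $\overline Z=\frac1\tau\sum_{t=1}^\tau\E Z_t$.

\emph{Step 1: moving traffic avoids very slow routes.}
The function $G(x)=\Phi(\mu+a(x))-\Phi(\mu)$ is nonnegative, nondecreasing, and convex, and $G(x^1)\le\iota$. For $z\in[0,1]$ we have $e^{\rho-z}\le1+2\rho-z/2$. Hence $x^{t+1}\le x'$, where
\[
x'_{pp'}=x^t_{pp'}(1+2\rho-\tilde y^t_{pp'}/2).
\]
Since $r(x^t)\le s\mu$,
\[
\Big(1-\frac1{2d}\Big)\mu^t\le\mu+a(x')\le\frac{1+2\rho}{1-s}\,\mu^t.
\]
Elasticity gives $\ell^t/2\le\ell(\mu+a(x'))\le2\ell^t$. Therefore
\begin{align*}
G(x^{t+1})-G(x^t)&\le\ip{\nabla G(x')}{x'-x^t}\\
&\le4\rho A_t-Q_t/4.
\end{align*}
Summing over $t$ yields $\overline Q\le16\rho\overline A+4\rho\iota$.

If $\ell^t_{p'}\ge192\kappa b_p$, Lemma \ref{est}(ii) gives
\[
\E_t\tilde y^t_{pp'}\ge\tfrac12\min\{\eta\ell^t_{p'}/b_p,\ 1/(\kappa d)\}\ge32\rho.
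\]
Splitting $A_t$ according to this condition gives $\overline A\le192\kappa\overline W+\overline Q/(32\rho)$. The two bounds together imply
\begin{equation}\label{AQ}
\overline A\le384\kappa\overline W+\iota,\qquad
\overline Q\le C\kappa^2\eta(\overline W+\iota).
\end{equation}

\emph{Step 2: regret is proportional to moving traffic.}
Fix a transfer $x^\circ$ with $r(x^\circ)\le s\mu$. Ignoring rows with $\mu_p=0$, let
\[
K(x)=\sum b_p\Big(x^\circ_{pp'}\ln\frac{x^\circ_{pp'}}{x_{pp'}}-x^\circ_{pp'}+x_{pp'}\Big)\ge0.
\]
Since $x^\circ_{pp'}/x^1_{pp'}\le R/\beta\le e^{2J}$,
\[
K(x^1)\le2J\ip b{r(x^\circ)}+2\iota.
\]
The last line of \eqref{upd} does not increase $K$. Indeed, if it scales row $p$ by $\lambda<1$, then $r_p(x^\circ)\le\lambda r_p(\tilde x)$, and the change is at most $b_pr_p(\tilde x)(\lambda\ln\frac1\lambda-1+\lambda)\le0$. With $\psi(z)=e^{-z}-1+z$, it follows that
\begin{multline*}
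K(x^{t+1})-K(x^t)\le\eta\ip{g^t}{x^\circ-x^t}\\
+\sum b_px^t_{pp'}\psi(y^t_{pp'}-v^t_p).
\end{multline*}
For $z\ge-1$ we have $\psi(z)\le|z|\min\{|z|,1\}$. Also $|y-v|\le2\max\{y,\rho\}$, so
\[
\psi(y-v)\le4d\,y\tilde y+4\rho^2.
\]
Because $b_py^t_{pp'}\le\eta\kappa\ell^t_{p'}$, the last sum is at most $\eta(4\kappa dQ_t+36\kappa^2\eta W_t)$. Telescoping, and using \eqref{AQ}, $\kappa^3d\eta=\gamma_0$, and $\eta\tau\ge2J/\gamma_0$, we obtain
\begin{equation}\label{reg}
\overline{\ip{g}{x}}\le\overline{\ip{g}{x^\circ}}+\gamma_0\ip b{r(x^\circ)}+C\gamma_0\overline W+C\iota.
\end{equation}

\emph{Step 3: the loss of the algorithm.}
Let $\check\ell^t_p=\E_t\min\{\hat\ell^t_p,3\kappa b_p\}$. This is at most $(1+\zeta)\ell^t_p$ and at most $3\kappa b_p$, so $\check\ell^t_p\le\ell^t_p+3\kappa\zeta b_p$. Thus
\[
\E_t\ip{g^t}{x^t}\ge\ip{\ell^t}{\mu^t-\mu}+\theta W_t-\zeta(A_t+3\kappa W_t).
\]
With $D_t=D(\mu,\mu^t)$ we have
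\begin{equation}\label{Dt}
\ip{\ell^t}{\mu^t-\mu}=\Phi(\mu^t)-\Phi(\mu)+D_t.
\end{equation}
Jensen's inequality, \eqref{AQ}, and $\kappa\zeta\le\gamma_0$ give
\begin{multline}\label{own}
\overline{\ip gx}\ge\E\Phi(\mu^+)-\Phi(\mu)+\overline D\\
+(\theta-C\gamma_0)\overline W-\iota.
\end{multline}

\emph{Step 4: the loss of the comparator.}
Let $\theta'=\theta+\gamma\le\be$, and let $x^*$ attain the minimum in $\Gamma_{\theta'}(\mu)$. Put $r^*=r(x^*)$, $a^*=a(x^*)$, and $z=\mu-(1-\theta')r^*+a^*$. Choose $x^\circ=sx^*/(1+\zeta)$.

Lemma \ref{est}(ii) and $3b\ge2\ell^0$ give $\check\ell^t\ge(1-\zeta)\min\{\ell^t,2\ell^0\}$. Using the accuracy of $b$,
\begin{multline}\label{cmp}
\E_t\ip{g^t}{x^\circ}+\gamma_0\ip b{r(x^\circ)}\le s\ip{\ell^t}{a^*}\\
+s\ip{(\theta+7\gamma_0)\ell^0-\min\{\ell^t,2\ell^0\}}{r^*}.
\end{multline}
By \eqref{alpha}, $\theta+7\gamma_0\le\theta+\gamma/2\le\theta'(1-\alpha/2)$. The vector paired with $r^*$ is therefore at most
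\[
-(1-\theta')\ell^t+(\ell^t-2\ell^0)_++\theta'\big((1-\tfrac\alpha2)\ell^0-\ell^t\big)_+.
\]
Use $r^*\le\mu$ on the last two terms, and apply Lemma \ref{breg} with parameters $1$ and $\alpha/2$. The right side of \eqref{cmp} is then at most
\[
s\ip{\ell^t}{z-\mu}+s\big(2d+\tfrac15\big)D_t.
\]
Convexity and \eqref{Dt} give $\ip{\ell^t}{z-\mu}\le\Phi(z)-\Phi(\mu)+D_t$. Since $s(2d+\frac65)\le1$,
\begin{equation}\label{cmp2}
\overline{\ip g{x^\circ}}+\gamma_0\ip b{r(x^\circ)}\le-s\Gamma_{\theta'}(\mu)+\overline D.
\end{equation}

When we combine \eqref{reg}, \eqref{own}, and \eqref{cmp2}, the terms $\overline D$ cancel:
\[
\E\Phi(\mu^+)-\Phi(\mu)+(\theta-C\gamma_0)\overline W\le-s\Gamma_{\theta'}(\mu)+C\iota.
\]
Finally, $\overline W=\E\ip b{\bar r}\ge(1-2\gamma_0)\E\ip{\ell^0}{\bar r}$ and $9\gamma\le\theta\le1$. Choosing $c$ so that $(C+2)c\le1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stab}]
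Consider the convex set
\[
Z(\mu)=\{z:\ z\ge\nu+\vartheta(\mu-\nu)_+\text{ for some }\nu\in\Delta\}.
\]
A transfer with $r(x)\le\mu$ gives $\nu=\mu-r(x)+a(x)\in\Delta$ and $r(x)\ge(\mu-\nu)_+$. Every $\nu\in\Delta$ arises from a transfer for which this is an equality. Since $\Phi$ is nondecreasing,
\[
\Gamma_\vartheta(\mu)=\Phi(\mu)-\min_{Z(\mu)}\Phi.
\]
Let $z$ and $z^+$ minimize $\Phi$ over $Z(\mu)$ and $Z(\mu^+)$, respectively. From $(\mu-\nu)_+\le(\mu^+-\nu)_++r$ we get $z^++\vartheta r\in Z(\mu)$. Also $\mu\in Z(\mu)$. First-order optimality of $z$ gives
\[
\ip{\ell(z)}{z^++\vartheta r-z}\ge0,\qquad\ip{\ell(z)}{\mu-z}\ge0.
\]
The first inequality and convexity imply $\Phi(z^+)\ge\Phi(z)-\vartheta\ip{\ell(z)}r$, that is,
\[
\Gamma_\vartheta(\mu^+)\le\Gamma_\vartheta(\mu)+\Phi(\mu^+)-\Phi(\mu)+\vartheta\ip{\ell(z)}r.
\]
The second implies $D(\mu,z)\le\Gamma_\vartheta(\mu)$. By $r\le s\mu$ and Lemma \ref{breg},
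\[
\ip{\ell(z)}r\le(1+\alpha)\ip{\ell(\mu)}r+\frac{2ds}{\alpha}\Gamma_\vartheta(\mu).
\]
Multiply by $\vartheta\le\be$ and apply \eqref{alpha}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stage}]
Let $\mu_0,\dots,\mu_L$ be the successive anchors of stage $j$, where $L=24d=3/s$. Let $\bar r_n$ be the average removal in block $n$. Then $\mu_{n+1}\ge\mu_n-\bar r_n$ and $\bar r_n\le s\mu_n$. Define
\begin{gather*}
U_n=\E\Gamma_{\theta-9\gamma}(\mu_n),\qquad V_n=\E\Gamma_{\theta+\gamma}(\mu_n),\\
M_n=\gamma\,\E\ip{\ell(\mu_n)}{\bar r_n}\ge0.
\end{gather*}
With $\xi=C\beta R^2$, Lemmas \ref{block} and \ref{stab} give
\begin{align*}
U_{n+1}&\le(1+0.1s)U_n-7M_n+s\xi,\\
V_{n+1}&\le(1-0.9s)V_n+3M_n+s\xi.
\end{align*}
Since $U_L\ge0$, the first recursion yields
\[
7\sum_{n<L}M_n\le e^{0.3}(U_0+3\xi).
\]
The second recursion and $V_0\le U_0$ then yield
\[
V_L\le e^{-2.7}U_0+\tfrac37e^{0.3}(U_0+3\xi)+3\xi\le\tfrac23U_0+5\xi.
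\]
This is the claim, because $\theta-9\gamma=10(j-1)\gamma$ and $\theta+\gamma=10j\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mu=\mu^{(J)}$. By Lemma \ref{stage} and $\Gamma_0\le R^2$,
\[
\E\Gamma_{\be}(\mu)\le CR^2(2/3)^J.
\]
Since $1/\be\le200dJ/\epsilon$, Markov's inequality gives
\[
\mathbb P\Big\{\Gamma_{\be}(\mu)\ge\frac{\be^2}{2R^2}\Big\}\le C\delta J^2e^{4H}(2/3)^J.
\]
For $C_0$ large enough, both this bound and $\beta$ are at most $\delta/2$. Hence, with probability at least $1-\delta$, we have $\Gamma_{\be}(\mu)<\be^2/(2R^2)$ and the last estimate is accurate. We work on this event.

Call $p\in\cP_w$ \emph{slow} if $\min_{p'\in\cP_w}\ell_{p'}(\mu)<(1-2\be)\ell_p(\mu)$. We claim that slow routes carry total flow less than $B=\be/R^2$. Otherwise, let $x$ move a total of exactly $B$ from slow routes to fastest routes, and let $z=\mu-(1-\be)r(x)+a(x)$. Then $\ip{\ell(\mu)}{z-\mu}\le-\be B$, and no load changes by more than $B$. There are at most $R$ edges, each with an $R$-Lipschitz latency, so
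\[
\Gamma_{\be}(\mu)\ge\Phi(\mu)-\Phi(z)\ge\be B-\frac{R^2B^2}2=\frac{\be^2}{2R^2},
\]
a contradiction.

Accuracy implies that $b_p/b_{p'}$ and $\ell_p(\mu)/\ell_{p'}(\mu)$ differ by a factor of at most $1+\be/4$. Since $(1+4\be)(1-2\be)\ge1+\be/4$, the final step empties only slow routes. It thus moves less than $B$, and changes each edge latency by at most $RB\le\be/2$. As $l_e\ge1$, this also bounds the relative change of each route latency.

Every route $p\in\cP_w$ used afterwards has $b_p\le(1+4\be)b_{p'}$ for all $p'\in\cP_w$. The ratio of their final latencies is at most
\[
(1+4\be)\Big(1+\frac\be4\Big)\frac{1+\be/2}{1-\be/2}\le1+10\be\le1+\epsilon.
\]
So the final flow lies in $\cT_\epsilon$. The algorithm uses $24dJ$ blocks of $2\tau$ rounds and one more estimate, and $\tau=\cO(\kappa^3dJ^3/\be^2)$. This gives the stated $T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{repeat}]
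Time is divided into runs of Algorithm \ref{alg} and monitoring estimates. Call one \emph{clean} if no attack occurs between its start and its end. Given the past, the probability that a newly started run is clean and ends outside $\cT_\epsilon$ is at most $\delta$, by comparison with its uninterrupted continuation. Likewise, a monitoring estimate is clean and inaccurate with probability at most $\delta$. At most $N$ runs and estimates start in $N$ rounds, so with probability at least $1-N\delta$ none of these failures occurs.

An accurate estimate distorts ratios by a factor of at most $1+\epsilon/40$. It therefore raises an alarm if the flow is outside $\cT_{3\epsilon}$, and raises none if the flow is in $\cT_\epsilon$.

Consider the period between an attack and the next one. The corrupted run or estimate ends within $T$ rounds. A flow outside $\cT_{3\epsilon}$ is then held for at most $\tau$ rounds before an alarm. The first alarm starts a clean run of $T$ rounds, after which the flow lies in $\cT_\epsilon$ and no further alarm occurs. The period thus contains at most $2T+\tau\le3T$ rounds outside $\cT_{3\epsilon}$.
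\end{proof}

\subsection{Case Study}

For a feasible flow on the cascade, let $u_{j,i}\in[-1,1]$ be the share of pair $(j,i)$ on route $+$ minus its share on route $-$. Put $u_{0,i}=\sigma$.

The pairs of level $j+1$ contribute between $0$ and $0.1$ to $f_e$ on any edge of level $j\ge1$. Hence $0\le f_e\le1.1$, and $f_{e^+_{j,i}}-f_{e^-_{j,i}}$ is within $0.1$ of $u_{j,i}$. All route latencies are at most $8+7.5\chi<16$. Let $\chi h_{j,i}$ be the latency of route $+$ of pair $(j,i)$ minus that of route $-$. Then
\begin{equation}\label{gap}
\Big|h_{j,i}-2+\sum_{i'=1}^4u_{j-1,i'}\Big|\le1.1+4(0.1)=1.5.
\end{equation}
If $\sigma u_{j-1,i'}\ge0.98$ for all $i'$, then \eqref{gap} gives $\sigma h_{j,i}\le-0.42$. Route $-\sigma$ is then slower than route $\sigma$ by a factor of more than $1+\chi/40$. By induction on $j$, every $(\chi/40)$-acceptable flow satisfies
\begin{equation}\label{rigid}
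\sigma u_{j,i}\ge0.98\qquad\text{for all }j,i.
\end{equation}

\begin{proof}[Proof of Proposition \ref{slow}]
By symmetry the iterates do not depend on $i$, and
\[
u^t_j=-\tanh\Big(\frac12\sum_{n<t}\eta_nh^n_j\Big).
\]
By \eqref{gap}, $h^n_j\ge-7/2$ always, and $h^n_j\ge1/2$ when $u^n_{j-1}\le0$. Let $t_j$ be the first round with $u^t_j>0$, and let $S_t=\sum_{n<t}\eta_n$. If $j\ge2$ and $t_j$ is finite, then $t_{j-1}<t_j$ and
\[
0>\sum_{n<t_j}\eta_nh^n_j\ge\tfrac12S_{t_{j-1}}-\tfrac72(S_{t_j}-S_{t_{j-1}}).
\]
Thus $S_{t_j}>\frac87S_{t_{j-1}}$. Since $t_1\ge2$, either $t_k=\infty$ or
\[
(t_k-1)\eta_1\ge S_{t_k}\ge(8/7)^{k-1}\eta_1.
\]
So $u^t_k\le0$ for all $t\le(8/7)^{k-1}$. The same holds for every convex combination of these iterates, which therefore violates \eqref{rigid}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Ramps report their exact latencies. In each round, each road edge reports $1+Y_e/2$, where $Y_e=Z_eB_e$. Given the loads and $\sigma$, the signs $Z_e,B_e\in\{\pm1\}$ are drawn independently, with means $f_e/2$ and $4\chi$. The report has mean $1+\chi f_e$ and lies in $\{\frac12,\frac32\}$. Route reports are sums of edge reports, so Assumption \ref{a2} holds as stated. We may let each OD pair see the reports of all edges on its routes.

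We use the strong data-processing inequality for the binary symmetric channel \cite{es,pw}: if $Z,B\in\{\pm1\}$ and $B$ is independent of $(U,Z)$, then
\[
I(U;ZB)\le(\E B)^2\,I(U;Z).
\]
Take $\sigma$ uniform. Let $\cH^t_j$ consist of the rule's random seed and all $Y_e$ on levels $j,\dots,k$ in rounds $1,\dots,t$. Put $I_j(t)=I(\sigma;\cH^t_j)$, so that $I_j(0)=0$ and $I_0(t)\le\ln2$.

Fix $j\ge1$. In round $t+1$, the loads on level $j$ are functions of $\cH^t_{j-1}$, and the loads on levels above $j$ are functions of $\cH^t_j$. Reveal the eight new signs $Y_e$ of level $j$ one at a time, and let $Y'$ denote those already revealed. Then
\begin{align*}
I(\sigma;Y_e\mid\cH^t_j,Y')&\le16\chi^2I(\sigma;Z_e\mid\cH^t_j,Y')\\
&\le16\chi^2I_{j-1}(t).
\end{align*}
The second inequality holds because $(Z_e,Y',\cH^t_j)$ is generated from $\cH^t_{j-1}$ with randomness independent of $\sigma$. The new signs on levels above $j$ add no further information. Therefore
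\[
I_j(t+1)\le I_j(t)+128\chi^2I_{j-1}(t),
\]
and induction gives $I_j(t)\le\binom tj(128\chi^2)^j\ln2$.

The value of $u_{k,1}$ in round $T+1$ is a function of $\cH^T_{k-1}$. By \eqref{rigid}, its sign equals $\sigma$ with probability at least $3/4$. Fano's inequality gives $I_{k-1}(T)\ge\frac18\ln2$. Hence
\[
\Big(\frac{128e\chi^2T}{k-1}\Big)^{k-1}\ge\frac18,
\]
so $T\ge(k-1)/(1024e\chi^2)$. Substituting $\chi=40\epsilon$ and $R=41^k$ completes the proof.
\end{proof}

\end{document}
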